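# AN ELEMENTARY PROOF OF CONSISTENCY FOR RIDGE RATIO BANDWIDTH SELECTION WITH SUB-GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhu et al. (2025) showed that a thresholded ridge ratio criterion recovers the bandwidth of a large banded covariance matrix from independent and identically distributed sub-Gaussian data. Their theorem requires the ridge to dominate the estimation error and to be dominated by the signal on the last nonzero subdiagonal. This paper gives a one-page proof of the theorem, including the uniform error bound behind it. The proof expands one even moment and counts repeated indices, using only the inequalities of Hölder and Markov. It needs uniform sub-Gaussianity only of the individual coordinates. For sample size $n$ and dimension $p\to\infty$, it relaxes $\log p=o(n^{1/5})$ to $\log p=o(n)$ and improves the error rate from $\sqrt{\log^5(p\vee n)/n}$ to $\sqrt{\log p/n}$.

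*Key words and phrases:* Banding, covariance matrix, large $p$ small $n$, moment method, ridge ratio, U-statistic.

## 1. Introduction

Many multivariate procedures, from principal components to discriminant analysis, start from an estimated covariance matrix. When the dimension $p$ is comparable to the sample size $n$, or larger, that estimate has to be regularized. For ordered variables the usual devices are banding (Bickel and Levina, 2008) and tapering (Cai, Zhang and Zhou, 2010), and both call for a bandwidth.

The literature chooses this bandwidth in several ways, including cross-validation: Bickel and Levina (2008); differences of test statistics: Qiu and Chen (2012) and Wang, Xu and Zheng (2022); risk minimization: Qiu and Chen (2015); and convex penalization: Bien, Bunea and Xiao (2016). Zhu et al. (2025) introduced a "valley-cliff" criterion, which belongs to the ridge ratio family of Xia, Xu and Zhu (2015) and Zhu et al. (2020).

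Consider independent and identically distributed (i.i.d.) observations whose covariance matrix has bandwidth $K$, and let $h(k)$ be the mean square of its $k$th subdiagonal. The criterion adds a ridge $c_n$ to estimators $\hat h(k)$ and examines the ratios of consecutive terms. The main theorem of Zhu et al. (2025), their Theorem 2, says that it finds $K$ with probability tending to one. The conditions are sub-Gaussianity, $\log p=o(n^{1/5})$, and
$$\sqrt{\log^5(p\vee n)/n}\ \ll\ c_n\ \ll\ h(K).$$
The difficulty lies in their Theorem 1, which bounds $\max_k|\hat h(k)-h(k)|$. The same fifth power of the logarithm occurs in a related bound of Zhao, Zhao and Zhu (2018).

Each $\hat h(k)$ is a U-statistic of order four whose kernel need not have a moment generating function. There are three standard ways to treat it.

- The blocking argument of Hoeffding (1963) reduces it to independent sums. One then applies the Marcinkiewicz–Zygmund inequality, with control of its constant, or a sub-Weibull inequality (Kuchibhotla and Chakrabortty, 2022); see Pitcan (2017, Remark 4.6).
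- The Hoeffding decomposition splits it into canonical parts, to which the inequalities of Giné, Latała and Zinn (2000) and Adamczak (2006) apply.
- It can be compared with an average of squared sample covariances. One then bounds the remainder and invokes a concentration inequality such as Lemma 1 of Bien, Bunea and Xiao (2016).

Each route consists of a reduction followed by a concentration theorem that needs a proof of its own.

We show that both stages can be omitted. We expand an even power of $\hat h(k)-h(k)$ as it stands. A term of the expansion vanishes unless its list of sample indices has many repeats, and such lists can be counted from left to right in a few lines. There is no truncation, blocking, symmetrization or decomposition, and no cited result is used. For uniformly sub-Gaussian coordinates, $p\to\infty$ and $\log p=o(n)$, this gives the rate $\sqrt{\log p/n}$, and hence consistency when $\sqrt{\log p/n}\ll c_n\ll h(K)$. A short further argument widens this range to $\log p/n\ll c_n\ll h(K)$. The original proofs appear in an online supplement that we have not seen, so our comparison of methods is with the three routes above.

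The ingredients have precedents. The product form of the kernel is used by He et al. (2021) and Wang, Xu and Zheng (2022). Counting the nonzero terms in a moment of fixed order is classical for U-statistics (Grams and Serfling, 1973; Serfling, 1980, Chapter 5). The closest work in technique is Schudy and Sviridenko (2012), who offset factorial moment growth by counting in their study of general polynomials of independent variables. Our left-to-right count is the familiar Pólya urn calculation, and the passage from the error bound to consistency is the usual ridge ratio argument. What we add is the observation that these pieces give a short, complete proof with a better rate.

Section 2 recalls the criterion and states the two main results. Section 3 treats smaller ridges, and Section 4 concludes. All proofs are given in full in the Supplementary Material, which follows Section 4.

## 2. The Criterion and Its Consistency

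### 2.1. Motivation and construction

The data are i.i.d. vectors $\mathbf X_i=(X_{i1},\ldots,X_{ip})^\top$, $1\le i\le n$, with an unknown mean and covariance matrix $\Sigma=(\sigma_{ij})_{p\times p}$. Their distribution may change with $n$. Put
$$h(k)=\frac1{p-k}\sum_{l=1}^{p-k}\sigma_{l,l+k}^2,\qquad 0\le k\le p-1.$$
The bandwidth $K$, which may also change with $n$, is specified as follows.

**Assumption 1.** *$h(K)>0$, and $\sigma_{ij}=0$ whenever $|i-j|>K$.*

Write $A_n^b=n!/(n-b)!$, and let $\sum^*$ run over distinct indices in $\{1,\ldots,n\}$. The estimator of Qiu and Chen (2012, 2015) is
$$
\begin{aligned}
\hat h(k)=\frac1{p-k}\sum_{l=1}^{p-k}\Big\{&\frac1{A_n^2}\sum_{i,j}^*X_{il}X_{i,l+k}X_{jl}X_{j,l+k}
-\frac2{A_n^3}\sum_{i,j,m}^*X_{il}X_{m,l+k}X_{jl}X_{j,l+k}\\
&+\frac1{A_n^4}\sum_{i,j,m,q}^*X_{il}X_{j,l+k}X_{ml}X_{q,l+k}\Big\}.
\end{aligned}\tag{2.1}
$$
For $k=p$ and $k=p+1$, set $h(k)=\hat h(k)=0$. Given a ridge $c_n>0$ and a fixed threshold $\tau\in(0,1)$, Zhu et al. (2025) define
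$$\hat s(k)=\frac{\hat h(k+1)+c_n}{\hat h(k)+c_n},\qquad \hat K=\max\{0\le k\le p:\hat s(k)\le\tau\}.\tag{2.2}$$
With $h$ in place of $\hat h$, the ratio equals $c_n/\{h(K)+c_n\}$ at $K$ and equals one beyond $K$. The task is to show that the estimation error does not destroy this pattern.

### 2.2. Asymptotic properties

Let $\|X\|_{\psi_2}=\sup_{u\ge1}u^{-1/2}(E|X|^u)^{1/u}$ and $\gamma_n=\sqrt{\log p/n}$. All limits are taken as $\min\{n,p\}\to\infty$. We use two further assumptions.

**Assumption 2.** *$\log p=o(n)$.*

**Assumption 3.** *$\max_{1\le l\le p}\|X_{1l}\|_{\psi_2}\le K_0$ for a constant $0<K_0<\infty$.*

**Remark 1.** These are weaker than the assumptions with the same numbers in Zhu et al. (2025). That paper takes $\log p=o(n^{1/5})$. It also requires $\Sigma$ to be positive definite and $\Sigma^{-1/2}\mathbf X_1$ to be a sub-Gaussian vector.

The first theorem controls all subdiagonals at once.

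**Theorem 1.** *Under Assumption 3, if $p\ge3$ and $n\ge32\log p$, then*
$$P\Big(\max_{0\le k\le p}|\hat h(k)-h(k)|>C_0\gamma_n\Big)\le\frac1p,$$
*where $C_0=10^5K_0^4$. In particular, this probability tends to zero under Assumptions 2 and 3.*

The second theorem gives the consistency of the criterion (2.2).

**Theorem 2.** *Under Assumptions 1, 2 and 3, if $\gamma_n/c_n\to0$ and $c_n/h(K)\to0$, then $P(\hat K=K)\to1$.*

**Remark 2.** Let $q_n=\sqrt{\log^5(p\vee n)/n}$. Since $\gamma_n\le q_n$, these results contain Theorems 1 and 2 of Zhu et al. (2025), with no restriction on the growth of $K$. The proof of Theorem 2 applies unchanged with $\gamma_n$ replaced by any other rate at which $\max_k|\hat h(k)-h(k)|$ is bounded in probability. It also covers a random ridge for which the two limits hold in probability. We have not optimized $C_0$.

## 3. Application to Smaller Ridges

The ridge has to dominate the noise only outside the band. There the kernel of (2.1) is an average of products of two independent centered factors. This doubles the number of repeats forced in the proof of Theorem 1, and so squares the rate. The next theorem records the consequence; it is not needed for Theorems 1 and 2.

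**Theorem 3.** *Under Assumptions 1, 2 and 3,*
$$\max_{K<k\le p}|\hat h(k)|=O_p(\log p/n).$$
*If in addition $\log p/(nc_n)\to0$ and $c_n/h(K)\to0$, then $P(\hat K=K)\to1$.*

**Remark 3.** Under these assumptions, a suitable ridge therefore exists as soon as $h(K)\gg\log p/n$. We do not claim that this order is optimal. Nor do we verify the conditions for the data-driven ridge suggested by Zhu et al. (2025).

## 4. Conclusion

For i.i.d. data with uniformly sub-Gaussian coordinates and $\log p=o(n)$, one moment calculation shows that the valley-cliff criterion with a suitable ridge is consistent. The calculation uses two features of the estimator: its kernel is unbiased, and it has degree at most two in each observation. Dependence among the coordinates plays no role. The extension to precision matrices in Zhu et al. (2025) rests on a different, least squares statistic and is not considered here.

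## Supplementary Material

### S1. Proof of Theorem 1

Multiplying the data by $a>0$ multiplies $\hat h$, $h$ and $K_0^4$ by $a^4$. We may therefore take $K_0^2=1/(2e)$. Then, for all $l$ and all integers $d\ge1$,
$$EX_{1l}^{2d}\le(2dK_0^2)^d=(d/e)^d\le d!.\tag{S.1}$$
In particular, every entry of $\Sigma$ is at most one in absolute value.

Fix $0\le k\le p-1$. For a quadruple $I=(i,j,m,q)$ of distinct indices, define
$$W^{(l)}_{ij}=X_{il}(X_{i,l+k}-X_{j,l+k}),\qquad
g_I=\frac1{p-k}\sum_{l=1}^{p-k}\big(W^{(l)}_{ij}W^{(l)}_{mq}-\sigma_{l,l+k}^2\big).$$
The factors $W^{(l)}_{ij}$ and $W^{(l)}_{mq}$ are independent with mean $\sigma_{l,l+k}$, so $Eg_I=0$. Writing $x_i=X_{il}$ and $y_i=X_{i,l+k}$, their product is
$$x_iy_ix_my_m-x_iy_ix_my_q-x_iy_jx_my_m+x_iy_jx_my_q.$$
Its average over $I$ is the expression in braces in (2.1). Hence $\hat h(k)-h(k)$ is the average of the $g_I$. For an even integer $r$ with $2\le r\le n/8$, we expand
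$$E\{\hat h(k)-h(k)\}^r=(A_n^4)^{-r}\sum_{I_1,\ldots,I_r}E(g_{I_1}\cdots g_{I_r}).\tag{S.2}$$

Read $I_1,\ldots,I_r$ as one list of $4r$ indices, in which $i$ occurs $d_i$ times. Call $\prod_i d_i!$ the *weight* of the list. Call a position a *repeat* if its index has occurred earlier in the list.

*Step 1: a nonzero term has at least $r/2$ repeats.* If one quadruple shares no index with the others, its factor is centered and independent of the rest, so the term vanishes. Otherwise each of the $r$ quadruples contains an index with $d_i\ge2$. The number of repeats is then
$$\sum_{i:\,d_i\ge2}(d_i-1)\ \ge\ \frac12\sum_{i:\,d_i\ge2}d_i\ \ge\ \frac r2.$$

*Step 2: each term is at most $5^r$ times its weight in absolute value.* The product $g_{I_1}\cdots g_{I_r}$ is an average of sums of $5^r$ monomials in the data, with coefficients in $[-1,1]$. Each monomial has at most $2d_i$ factors from $\mathbf X_i$. By Hölder's inequality and (S.1), the product of these factors has absolute mean at most $d_i!$. The $\mathbf X_i$ are independent, so these bounds multiply.

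*Step 3: the lists with at least $t$ repeats have total weight at most $16^rn^{4r}(8r/n)^t$.* Fix the set $R$ of repeat positions, and write the list from left to right. Appending an index that has occurred $d$ times so far multiplies the weight by $d+1$. At a position outside $R$ there are at most $n$ choices, each with multiplier one. At a position in $R$ we have $d+1\le2d$, so the multipliers of all the choices sum to at most $2\cdot4r$. The lists with repeat set $R$ thus have total weight at most $n^{4r}(8r/n)^{|R|}$. The claim follows because $8r/n\le1$ and there are at most $2^{4r}$ sets $R$.

Since $n\ge16$, we have $A_n^4\ge n^4/2$. Steps 2 and 3 therefore give
$$(A_n^4)^{-r}\sum_{\text{at least }t\text{ repeats}}|E(g_{I_1}\cdots g_{I_r})|\le160^r(8r/n)^t.\tag{S.3}$$
By Step 1 we may take $t=r/2$, so
$$E\{\hat h(k)-h(k)\}^r\le\big(160\sqrt{8r/n}\big)^r.$$

Choose $r=2\lceil\log p\rceil$, which satisfies $r\le4\log p\le n/8$. Markov's inequality, summed over $0\le k\le p-1$, yields
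$$P\Big(\max_{0\le k\le p}|\hat h(k)-h(k)|>160e\sqrt{32}\,\gamma_n\Big)\le pe^{-r}\le\frac1p.$$
Finally, $160e\sqrt{32}<2500<10^5/(4e^2)=C_0$. $\square$

### S2. Proof of Theorem 2

Put $\eta=(1-\tau)/2$. By Theorem 1 and $\gamma_n/c_n\to0$, with probability tending to one,
$$|\hat h(k)-h(k)|\le\eta c_n\quad\text{for all }0\le k\le p+1.$$
On this event all denominators in (2.2) are positive. Since $h(k)=0$ for $k>K$,
$$\hat s(K)\le\frac{2c_n}{h(K)},\qquad\text{and}\qquad
\hat s(k)\ge\frac{1-\eta}{1+\eta}>1-2\eta=\tau\quad\text{for }K<k\le p.$$
Eventually $2c_n/h(K)\le\tau$, and then $\hat K=K$ on this event. $\square$

### S3. Proof of Theorem 3

We keep the notation and scaling of Section S1. The ridge is rescaled together with $h$, which leaves $\hat K$ unchanged.

Let $K<k\le p-1$. Then $g_{I_1}\cdots g_{I_r}$ is an average of products of $2r$ centered factors $W$, each depending on one pair of indices. Its mean vanishes unless each of the $2r$ pairs contains an index with $d_i\ge2$. As in Step 1, this forces at least $r$ repeats. Taking $t=r$ in (S.3) gives $E\hat h(k)^r\le(1280\,r/n)^r$. Markov's inequality with $r=2\lceil\log p\rceil$, summed over $k$, proves the first assertion.

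Next take $k=K$ and $r=2$ in (S.2). The terms with no repeat vanish. By (S.3), the terms with at least two repeats contribute $O(n^{-2})$. In a term with exactly one repeat, one pair $J$ of $I_1$ meets one pair $J'$ of $I_2$, and each of the other two pairs is disjoint from all the rest. Integrating out those two pairs gives
$$E(g_{I_1}g_{I_2})=\frac1{(p-K)^2}\sum_{l,l'}\sigma_{l,l+K}\,\sigma_{l',l'+K}\operatorname{Cov}\big(W_J^{(l)},W_{J'}^{(l')}\big).$$
By (S.1), $E(W_{ij}^{(l)})^2\le2E(x_i^2y_i^2)+2E(x_i^2y_j^2)\le6$. The Cauchy–Schwarz inequality then bounds the last display by $6h(K)$. The proportion of $(I_1,I_2)$ that share an index is at most $16/n$. Thus
$$E\{\hat h(K)-h(K)\}^2\le96\,h(K)/n+O(n^{-2}).$$

The conditions on $c_n$ imply $nh(K)\to\infty$, so $\hat h(K)/h(K)\to1$ in probability. The first assertion gives $\max_{k>K}|\hat h(k)|=o_p(c_n)$. Consequently,
$$\hat s(K)=\{1+o_p(1)\}\frac{c_n}{h(K)}=o_p(1),\qquad\max_{K<k\le p}|\hat s(k)-1|=o_p(1),$$
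and $P(\hat K=K)\to1$. $\square$
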